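# Block-Lanczos low-rank approximation of matrix functions without an additive polynomial approximation error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-Lanczos method yields low-rank approximations to a matrix function $f(A)$ from products with $A$ alone. Persson, Chen, and Musco bounded the error of the Krylov-aware approximation by a subspace term plus a polynomial approximation error for $f$. They left open the analysis of the direct approximation $Q[\![f(Q^\top AQ)]\!]_kQ^\top$, as well as bounds that do not depend on eigenvalue gaps. We show that for every nonnegative monotone $f$, the direct approximation satisfies a stronger form of their bound at the same cost. Under a one-sided Lipschitz condition, which holds for the exponential and for concave functions, the polynomial approximation error disappears and the bound is gap-independent. For arbitrary $f$ we sharpen their theorem for the original algorithm, and for smooth $f$ we remove the additive term by a correction that needs no further products with $A$.

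**Key words.** Block-Lanczos method, matrix functions, low-rank approximation, Ritz values

**MSC Classes.** 65F55, 65F60, 68W20

## 1 Introduction

Functions of a large symmetric matrix $A\in\mathbb R^{n\times n}$ occur as solution operators, graph kernels, and density matrices. They are usually too expensive to form, but a low-rank approximation is often enough, for instance to reduce the variance of a trace estimator. The cost of such an approximation is measured in matrix-vector products (matvecs) with $A$.

Randomized Krylov methods for approximating $A$ itself have an extensive theory [5, 11, 12]. For positive semidefinite $A$, guarantees for $A$ transfer to $f(A)$ when $f$ is operator monotone [14, 15]. Colbrook and Stepaniants [7, Section 6] recently extended this transfer, in the Frobenius norm, to continuous, nonnegative, nondecreasing, concave functions. These results exclude the exponential.

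For general $f$, the strongest result known to us is due to Persson, Chen, and Musco [13, Theorem 3.5]; see also the survey [8, Section 4.6]. It concerns the rank-$k$ Krylov-aware approximation $\mathsf{ALG}_k(s,r;f)$ of Chen and Hallman [6], which takes $s+r$ block-Lanczos steps from a block $\Omega$ with $\ell$ columns. Its deterministic form is

$$\|f(A)-\mathsf{ALG}_k(s,r;f)\|_F\le 4\sqrt{\ell s}\,\Delta_r(f)+\sqrt{\mathsf{OPT}^2+5\,\mathcal E_\Omega(s;f)}.\tag{1}$$

Here $\mathsf{OPT}$ is the optimal rank-$k$ error, $\mathcal E_\Omega$ measures the quality of the Krylov subspace, and $\Delta_r(f)$ is the error of approximating $f$ by polynomials of degree $2r+1$ on the spectral interval.

The first term in (1) persists however good the subspace is. It also means that (1) does not show convergence for $r=0$, although this *direct approximation* is reported to perform even better in practice. Its analysis is posed as an open problem in [13, Section 6]. Gap-independent bounds for the exponential are conjectured in [13, Section 3.5].

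We prove three improvements of (1).

1. **Monotone functions (Theorem 3.6).** If $f$ is nonnegative and monotone, the direct approximation $\mathsf{DIR}_k(s+r;f)$ satisfies (1) with $\sqrt{2k}$ in place of $\sqrt{\ell s}$ and $2$ in place of $5$. If $f$ also satisfies a relative Lipschitz condition with constant $\alpha$, then
$$\|f(A)-\mathsf{DIR}_k(s+r;f)\|_F^2\le \mathsf{OPT}^2+\frac{2\alpha}{(2r+1)^2}\,\mathcal E_\Omega(s;f).$$
The factor is optimal for $\alpha=1$, and optimal up to a factor $8$ for all $\alpha\ge1$. This gives gap-independent, purely relative error bounds for the exponential.

2. **Arbitrary functions (Theorem 3.8).** For the original algorithm, $\ell s$ can be replaced by $\min\{2k,\ell s\}$ and $5$ by the optimal constant $4$, or $2$ if $f$ has one sign. For Lipschitz $f$, further steps reduce this constant at a gap-independent rate.

3. **Smooth functions (Theorem 4.2).** Without monotonicity, the additive term cannot be dropped for the original algorithm. After a correction computed from the Lanczos residual, the approximation error of $f$ multiplies $\mathcal E_\Omega$ instead.

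The main new tool is a trace inequality that combines Jensen's inequality with Cauchy interlacing and requires no convexity (Lemma 3.1). It turns any bound on Ritz values into a low-rank approximation bound for monotone functions. We assume exact arithmetic throughout.

### 1.1 Notation

We largely follow [13]. Let $A=U\Lambda U^\top$ have eigenpairs $(\lambda_i,u_i)$. Let $\mathcal I=[\lambda_{\min},\lambda_{\max}]$ have length $\gamma$, and let $f$ be bounded on $\mathcal I$. Write $f_i=f(\lambda_i)$ and order the eigenvalues so that $|f_1|\ge\dots\ge|f_n|$. When $f$ is nonnegative and nondecreasing, we break ties so that $\lambda_1\ge\dots\ge\lambda_n$.

Fix $1\le k<n$. The subscripts $k$ and $n\setminus k$ on $U$ and $\Lambda$ select the first $k$ and the remaining eigenpairs. For $\Omega\in\mathbb R^{n\times\ell}$ put $\Omega_k=U_k^\top\Omega$ and $\Omega_{n\setminus k}=U_{n\setminus k}^\top\Omega$. **We always assume $\operatorname{rank}\Omega_k=k$.** With $\mathbb P_d$ the polynomials of degree at most $d$, define

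$$\mathsf{OPT}=\|f(\Lambda_{n\setminus k})\|_F,\qquad \Delta_r(f)=\min_{P\in\mathbb P_{2r+1}}\sup_{x\in\mathcal I}|f(x)-P(x)|,$$

$$\mathcal E_\Omega(s;f)=\inf_{p}\|p(\Lambda_{n\setminus k})\Omega_{n\setminus k}\Omega_k^\dagger\|_F^2\max_{i\le k}\frac{f_i^2}{p(\lambda_i)^2},\qquad 
\mathcal E(s;f)=\inf_{p}\|p(\Lambda_{n\setminus k})\|_F^2\max_{i\le k}\frac{f_i^2}{p(\lambda_i)^2}.$$

Both infima are over $p\in\mathbb P_{s-1}$ with no zero among $\lambda_1,\dots,\lambda_k$.

We write $[\![B]\!]_k$ for a best rank-$k$ approximation of $B$, $\langle B,C\rangle=\operatorname{tr}(B^\top C)$, and $x_+=\max\{x,0\}$. By *summation by parts* we mean the following fact: if $\sum_{i\le j}a_i\le\sum_{i\le j}b_i$ for every $j$ and $w_1\ge w_2\ge\dots\ge0$, then $\sum_i w_ia_i\le\sum_i w_ib_i$.

## 2 Low-rank approximation from a Krylov subspace

### 2.1 The block-Lanczos algorithm

With at most $q\ell$ matvecs, the block-Lanczos algorithm computes an orthonormal basis $Q_q$ of
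$$\mathcal K_q=\operatorname{range}[\Omega\ \ A\Omega\ \cdots\ A^{q-1}\Omega],$$
together with $T_q=Q_q^\top AQ_q$ and the residual $AQ_q-Q_qT_q$. The bases are nested. If $d=\dim\mathcal K_s$, then

$$Q_s^\top P(A)Q_s=P(T_{s+r})_{1:d,1:d}\qquad\text{for all }P\in\mathbb P_{2r+1};\tag{2}$$

see [6, Section 3] and [13, Lemmas 2.1 and 2.2].

### 2.2 The Krylov-aware and direct approximations

The two approximations are

$$\mathsf{ALG}_k(s,r;f)=Q_s[\![f(T_{s+r})_{1:d,1:d}]\!]_kQ_s^\top,\qquad \mathsf{DIR}_k(q;f)=Q_q[\![f(T_q)]\!]_kQ_q^\top .$$

For $q=s+r$ they use the same matvecs. When $f$ is nonnegative and nondecreasing, we break ties in the direct approximation in favor of larger Ritz values. Then $\mathsf{DIR}_k(q;f)=Yf(Y^\top AY)Y^\top$, where $Y$ holds the Ritz vectors of the $k$ largest Ritz values.

## 3 Error bounds

Section 3.1 bounds the error of the direct approximation in terms of Ritz values, for an arbitrary subspace. Section 3.2 gives structural bounds for Krylov subspaces, and Section 3.3 recalls their probabilistic counterparts. We combine these in Sections 3.4 and 3.5 and give examples in Section 3.6.

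### 3.1 Error bounds in terms of Ritz values

In this subsection $\lambda_1\ge\dots\ge\lambda_n$. Let $h_i$ be the largest convex function on $[\lambda_n,\lambda_i]$ with $h_i(\lambda_m)\le f(\lambda_m)$ for all $m\ge i$. Its graph is the lower convex hull of the points $(\lambda_m,f(\lambda_m))$, $m\ge i$.

For convex $f$, the next lemma contains the Jensen trace inequality for compressions; see, e.g., [4]. For other $f$, the point is that the $i$th Ritz value sees only the hull up to $\lambda_i$. The use of nested intervals was suggested by the left-curtain coupling of Beiglböck and Juillet [2].

**Lemma 3.1.** *Let $Y\in\mathbb R^{n\times j}$ have orthonormal columns, and let $\theta_1\ge\dots\ge\theta_j$ be the eigenvalues of $Y^\top AY$. For every $f$,*
$$\operatorname{tr}(Y^\top f(A)Y)\ge\sum_{i=1}^jh_i(\theta_i).$$

*Proof.* By interlacing, $\theta_i\in[\lambda_n,\lambda_i]$. For $2\le i\le j$ let $\varphi_i=h_i-h_{i-1}$ on $[\lambda_n,\lambda_i]$. The hull $h_{i-1}$ arises from $h_i$ by adding at most one point on the right. So there is $c\in[\lambda_n,\lambda_i]$ such that $h_{i-1}$ equals $h_i$ on $[\lambda_n,c]$ and is affine on $[c,\lambda_{i-1}]$. Thus $\varphi_i$ vanishes up to $c$ and is nonnegative and convex afterwards. It is therefore nonnegative, nondecreasing, and convex on $[\lambda_n,\lambda_i]$.

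For every $m$,
$$f(\lambda_m)\ge h_{\min\{m,j\}}(\lambda_m)=h_1(\lambda_m)+\sum_{i=2}^{\min\{m,j\}}\varphi_i(\lambda_m).$$
With $\mu_m=\|Y^\top u_m\|^2$, this gives

$$\operatorname{tr}(Y^\top f(A)Y)\ge\sum_m\mu_mh_1(\lambda_m)+\sum_{i=2}^j\sum_{m\ge i}\mu_m\varphi_i(\lambda_m).\tag{3}$$

Jensen's inequality, applied to the spectral measure of each Ritz vector, bounds the first sum below by $\sum_{l=1}^jh_1(\theta_l)$.

Now fix $i\ge2$. Choose a subspace of $\operatorname{range}Y$ of dimension $j-i+1$ that is orthogonal to $u_1,\dots,u_{i-1}$. Denote its Ritz pairs by $(\theta_l',v_l)$, $l=i,\dots,j$, in decreasing order. Interlacing gives $\theta'_l\ge\theta_l$, and we have $\mu_m\ge\sum_l(u_m^\top v_l)^2$. Using in turn that $\varphi_i$ is nonnegative, convex, and nondecreasing,
$$\sum_{m\ge i}\mu_m\varphi_i(\lambda_m)\ge\sum_{l=i}^j\sum_{m\ge i}(u_m^\top v_l)^2\varphi_i(\lambda_m)\ge\sum_{l=i}^j\varphi_i(\theta_l')\ge\sum_{l=i}^j\varphi_i(\theta_l).$$
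Hence the right side of (3) is at least $\sum_l\big(h_1(\theta_l)+\sum_{i=2}^l\varphi_i(\theta_l)\big)=\sum_lh_l(\theta_l)$. ∎

**Theorem 3.2.** *Let $f$ be nonnegative and nondecreasing. Let $Y\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\theta_1\ge\dots\ge\theta_k$ be the eigenvalues of $Y^\top AY$. Then*

$$\|f(A)-Yf(Y^\top AY)Y^\top\|_F^2\le\mathsf{OPT}^2+\sum_{i=1}^k\Big[(f_i-f(\theta_i))^2+2f(\theta_i)\big(f_i-h_i(\theta_i)\big)\Big].\tag{4}$$

*If $f_i-f(x)\le L_i(\lambda_i-x)$ on $[\lambda_n,\lambda_i]$ for each $i\le k$, the sum is at most $2\sum_{i\le k}f_iL_i(\lambda_i-\theta_i)$.*

*Proof.* Let $y_i$ be the Ritz vectors. The left side of (4) equals
$$\mathsf{OPT}^2+\sum_{i\le k}\big[f_i^2+f(\theta_i)^2-2f(\theta_i)\,y_i^\top f(A)y_i\big].$$
Apply Lemma 3.1 to $[y_1\cdots y_j]$ for each $j\le k$, and sum by parts with weights $f(\theta_i)$. This gives $\sum_if(\theta_i)y_i^\top f(A)y_i\ge\sum_if(\theta_i)h_i(\theta_i)$, which is (4).

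For the second claim, put $\delta_i=L_i(\lambda_i-\theta_i)$. The affine function $f_i-L_i(\lambda_i-x)$ lies below $f$ on $[\lambda_n,\lambda_i]$, and hence below $h_i$. So $f_i-h_i(\theta_i)\le\delta_i$ and $0\le f_i-f(\theta_i)\le\delta_i$. The $i$th term is therefore at most $(f_i+f(\theta_i))\delta_i\le2f_i\delta_i$. ∎

### 3.2 Structural bounds

We use trial vectors of the form

$$z_i=u_i+\sum_{m>k}Z_{mi}u_m,\qquad i\le k.\tag{5}$$

The next lemma is related to the majorization bounds of Knyazev and Argentati [9, Theorems 2.2 and 2.3]. It keeps a separate weight for each pair of eigenvalues, which is what produces gap-independent convergence.

**Lemma 3.3.** *Let $D=U\operatorname{diag}(d_1,\dots,d_n)U^\top$ and $J\subseteq\{1,\dots,k\}$, with $d_i\ge d_m$ for all $i\in J$ and $m>k$. Let $\vartheta_i$, $i\in J$, be the Ritz values of $D$ on $\operatorname{span}\{z_i:i\in J\}$. Then*

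$$\sum_{i\in J}(d_i-\vartheta_i)\le\sum_{i\in J}\sum_{m>k}(d_i-d_m)Z_{mi}^2.\tag{6}$$

*If moreover $d_i>0$ for $i\in J$ and $d_m\ge0$ for $m>k$, then*

$$\sum_{i\in J}\log\frac{d_i}{\vartheta_i}\le\sum_{i\in J}\sum_{m>k}\Big(1-\frac{d_m}{d_i}\Big)Z_{mi}^2.\tag{7}$$

*Proof.* We begin with (7). Let $H=(Z_{mi})_{m>k,\,i\in J}$, $D_1=\operatorname{diag}(d_i)_{i\in J}$, $D_2=\operatorname{diag}(d_m)_{m>k}$, and $G=D_2^{1/2}HD_1^{-1/2}$. Then
$$\prod_{i\in J}\vartheta_i=\frac{\det(D_1+H^\top D_2H)}{\det(I+H^\top H)}=\frac{\det(I+G^\top G)}{\det(I+H^\top H)}\prod_{i\in J}d_i.$$
Since $\|D_2\|_2\|D_1^{-1}\|_2\le1$, each singular value of $G$ is at most the corresponding one of $H$. Also $\log(1+x)-\log(1+y)\le x-y$ for $x\ge y\ge0$. The left side of (7) is thus at most $\|H\|_F^2-\|G\|_F^2$, which is the right side.

For (6), apply (7) to $D+cI$, multiply by $c$, and let $c\to\infty$. ∎

To construct trial vectors, take $p\in\mathbb P_{s-1}$ with no zero among $\lambda_1,\dots,\lambda_k$, and $\psi_i\in\mathbb P_t$ with $\psi_i(\lambda_i)=1$. Let $z_i$ be the $i$th column of $\psi_i(A)p(A)\Omega\Omega_k^\dagger/p(\lambda_i)$. Then $z_i\in\mathcal K_{s+t}$ has the form (5) with

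$$Z_{mi}=\psi_i(\lambda_m)F_{mi},\qquad F=p(\Lambda_{n\setminus k})\Omega_{n\setminus k}\Omega_k^\dagger p(\Lambda_k)^{-1},\tag{8}$$

where the rows of $F$ are indexed by $m>k$. By the definition of $\mathcal E_\Omega$,

$$\inf_p\sum_{i\le k}\sum_{m>k}f_i^2F_{mi}^2\le\mathcal E_\Omega(s;f).\tag{9}$$

The choice $\psi_i=1$ is the one made in [13, Lemma 3.3]. We will build $\psi_i$ from the polynomial $\phi_r\in\mathbb P_r$ defined by $\phi_r(\sin^2\omega)=\frac{\sin((2r+1)\omega)}{(2r+1)\sin\omega}$. It satisfies

$$\phi_r(0)=1,\qquad|\phi_r(x)|\le1,\qquad x\,\phi_r(x)^2\le(2r+1)^{-2}\qquad(0\le x\le1).\tag{10}$$

This is a Chebyshev polynomial of the second kind after a change of variable. Such polynomials were used for gap-independent eigenvalue estimates in [10, 17].

**Lemma 3.4.** *Let $f$ be nonnegative and nondecreasing, and let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $T_{s+r}$. Then*
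$$\sum_{i\le k,\ \lambda_i>\lambda_n}f_i^2\,\frac{\lambda_i-\theta_i}{\lambda_i-\lambda_n}\le\frac{\mathcal E_\Omega(s;f)}{(2r+1)^2}.$$

*Proof.* After shifting $A$ and the argument of $f$, we may assume $\lambda_n=0$. Use (8) with $\psi_i(x)=\phi_r(1-x/\lambda_i)$ whenever $\lambda_i>0$. Let $j\le k$ with $\lambda_j>0$. The ordered Ritz values $\vartheta_i$ of $A$ on $\operatorname{span}\{z_1,\dots,z_j\}\subseteq\mathcal K_{s+r}$ satisfy $\vartheta_i\le\theta_i$. By (7) and (10),
$$\sum_{i\le j}\Big(1-\frac{\theta_i}{\lambda_i}\Big)\le\sum_{i\le j}\log\frac{\lambda_i}{\vartheta_i}\le\frac1{(2r+1)^2}\sum_{i\le j}\sum_{m>k}F_{mi}^2.$$
Sum by parts with weights $f_i^2$ and apply (9). ∎

For general $f$ we treat positive and negative values separately. The matrix $W$ below will be zero until Section 4.

**Lemma 3.5.** *Let $Q$ have orthonormal columns whose span contains vectors $z_i=Qx_i$ of the form (5), and put $B=Q^\top f(A)Q$. Let $W\succeq0$, and let $B_+,B_-$ be symmetric with $B_\pm\succeq\pm B-W$. Pool the positive eigenvalues of $B_+$ and $B_-$, and let $\Sigma$ be the sum of squares of the $k$ largest (or of all, if there are fewer). Then*
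$$\|f(A)\|_F^2-\Sigma\le\mathsf{OPT}^2+2\sum_{i\le k}|f_i|\,b_i,\qquad b_i=\sum_{m>k}|f_i-f_m|Z_{mi}^2+x_i^\top Wx_i.$$

*Proof.* Let $i_1<i_2<\cdots$ be the indices $i\le k$ with $f_i>0$, and let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B_+$. Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{x_{i_1},\dots,x_{i_j}\}$. By (5), the Gram matrix of these vectors is $\succeq I$, so $\operatorname{tr}(\Pi W)\le\sum_{l\le j}x_{i_l}^\top Wx_{i_l}$. Ky Fan's maximum principle and (6) with $D=f(A)$ give
$$\sum_{l\le j}\beta_l\ge\operatorname{tr}(\Pi B)-\operatorname{tr}(\Pi W)\ge\sum_{l\le j}(f_{i_l}-b_{i_l}).$$
For $a>0$ we have $a^2-(\beta_+)^2\le2a(a-\beta)$. Summation by parts therefore yields
$$\sum_l\big(f_{i_l}^2-(\beta_l)_+^2\big)\le2\sum_lf_{i_l}b_{i_l}.$$
The same argument applies to $-f$ and $B_-$. Together the two inequalities involve at most $k$ of the pooled eigenvalues, so adding them proves the claim. ∎

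### 3.3 Probabilistic bounds

Let $\Omega$ be standard Gaussian with $\ell\ge k$. By [13, Lemma 3.4],

$$\mathbb P\big\{\mathcal E_\Omega(s;f)\le C_{\delta,k,\ell}\,\mathcal E(s;f)\big\}\ge1-\delta,\qquad 
\mathbb E\,\mathcal E_\Omega(s;f)\le\frac{k}{\ell-k-1}\,\mathcal E(s;f),\tag{11}$$

where the second inequality needs $\ell\ge k+2$, and
$$C_{\delta,k,\ell}=2e\big(2\log(2/\delta)+1\big)\Big(\frac{2\sqrt{\pi k}}{\delta}\Big)^{\frac2{\ell-k+1}}\frac k{\ell-k+1}.$$
Our theorems below are deterministic, and their right sides are concave increasing functions of $\mathcal E_\Omega$. Substituting (11) therefore gives tail and expectation bounds, in the same way that (1) gives both parts of [13, Theorem 3.5].

### 3.4 Error bounds for the direct approximation

We can now prove the main result. Nonincreasing functions are covered by replacing $A$ with $-A$ and $f(x)$ with $f(-x)$.

**Theorem 3.6.** *Let $f$ be nonnegative and nondecreasing on $\mathcal I$, and let $s\ge1$, $r\ge0$.*

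*(i) Suppose that $\alpha\ge0$ satisfies*

$$(\lambda_i-\lambda_n)\big(f(\lambda_i)-f(x)\big)\le\alpha f(\lambda_i)(\lambda_i-x)\qquad\text{for all }i\le k,\ x\in[\lambda_n,\lambda_i].\tag{12}$$

*Then*
$$\|f(A)-\mathsf{DIR}_k(s+r;f)\|_F^2\le\mathsf{OPT}^2+\frac{2\alpha}{(2r+1)^2}\,\mathcal E_\Omega(s;f).$$

*(ii) With no further assumption on $f$,*
$$\|f(A)-\mathsf{DIR}_k(s+r;f)\|_F\le4\sqrt{2k}\,\Delta_r(f)+\sqrt{\mathsf{OPT}^2+2\,\mathcal E_\Omega(s;f)}.$$

*Proof.* Shift so that $\lambda_n=0$. Let $Y$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$ hold the top $k$ Ritz pairs of $\mathcal K_{s+r}$. An index $i\le k$ with $\lambda_i=0$ has $\theta_i=\lambda_i$ and contributes nothing to (4), so we omit such indices.

(i) Apply Theorem 3.2 with $L_i=\alpha f_i/\lambda_i$, and then Lemma 3.4.

(ii) Write $\Delta=\Delta_r(f)$ and $\kappa=(2r+1)^2$. Adding $\Delta$ to a best approximation gives $P\in\mathbb P_{2r+1}$ with $f\le P\le f+2\Delta$. Define
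$$M(x)=\max_{0\le y\le x}P(y),\qquad g=(M-4\Delta)_+.$$
Since $f$ is nondecreasing, $f\le M\le f+2\Delta$. So $g$ is nonnegative and nondecreasing, and $0\le f-g\le4\Delta$. Where $g>0$ we have $gM=(M-2\Delta)^2-4\Delta^2\le f^2$. Hence $gM\le f^2$ everywhere.

Markov's inequality states that a polynomial of degree at most $N$ with values in $[0,a]$ on an interval of length $b$ has derivative at most $N^2a/b$ in modulus there. Thus $P$ is Lipschitz on $[0,\lambda_i]$ with constant $L_i=\kappa M(\lambda_i)/\lambda_i$, and so are $M$ and $g$. Put $G=Yg(\Theta)Y^\top$. Theorem 3.2 for $g$, followed by Lemma 3.4 for $f$, gives

$$\|g(A)-G\|_F^2-\|g(\Lambda_{n\setminus k})\|_F^2\le2\kappa\sum_ig(\lambda_i)M(\lambda_i)\frac{\lambda_i-\theta_i}{\lambda_i}\le2\,\mathcal E_\Omega(s;f).\tag{13}$$

To return to $f$, let $C=U_kg(\Lambda_k)U_k^\top+U_{n\setminus k}f(\Lambda_{n\setminus k})U_{n\setminus k}^\top$. Since $C\succeq g(A)$ and $G\succeq0$, we have $\langle C,G\rangle\ge\langle g(A),G\rangle$. By (13),
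$$\|C-G\|_F^2\le\|C\|_F^2-\|g(A)\|_F^2+\|g(A)-G\|_F^2\le\mathsf{OPT}^2+2\,\mathcal E_\Omega(s;f).$$
Finally,
$$\big(f(A)-Yf(\Theta)Y^\top\big)-(C-G)=U_k(f-g)(\Lambda_k)U_k^\top-Y(f-g)(\Theta)Y^\top.$$
The right side is a difference of two positive semidefinite matrices, each of Frobenius norm at most $4\sqrt k\,\Delta$. Its norm is therefore at most $4\sqrt{2k}\,\Delta$, and the triangle inequality completes the proof. ∎

For $s\ge2$ we have $2k\le\ell s$, so part (ii) improves both terms of (1) with the same matvecs. It applies to all four test problems of [13].

Part (i) removes the first term altogether. For example, for $f(x)=\sqrt{x-\lambda_n}$ the error $\Delta_r(f)$ decays only like $1/r$, so (1) gives at best algebraic convergence even when there is a large eigenvalue gap. Since (12) holds with $\alpha=1$, part (i) converges at least as fast as $\mathcal E_\Omega$.

The factor in (i) has the right size, as we show in Appendix B.

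**Proposition 3.7.** *For every $r\ge0$ and $\alpha\ge1$, Theorem 3.6(i) becomes false if $2\alpha/(2r+1)^2$ is replaced by a number below $\alpha/(4(2r+1)^2)$. For $\alpha=1$ the factor cannot be lowered at all.*

### 3.5 Error bounds for the Krylov-aware approximation

For arbitrary $f$ and $t\ge0$, define
$$c_t=2\max_{i\le k,\ f_i\ne0}\ \min_{\psi\in\mathbb P_t,\ \psi(\lambda_i)=1}\ \max_{m>k}\Big|1-\frac{f_m}{f_i}\Big|\psi(\lambda_m)^2,$$
with $c_t=0$ if $f(A)=0$.

**Theorem 3.8.** *For every $f$ and all $s\ge1$, $r,t\ge0$,*
$$\|f(A)-\mathsf{ALG}_k(s+t,r;f)\|_F\le4\sqrt{\min\{2k,\ell(s+t)\}}\,\Delta_r(f)+\sqrt{\mathsf{OPT}^2+c_t\,\mathcal E_\Omega(s;f)}.$$
*Moreover:*

- *$c_0\le4$, and $c_0\le2$ if $f$ has one sign;*
- *$c_t\le2\alpha/(2t+1)^2$ under the assumptions of Theorem 3.6(i);*
- *$c_{2t}\le2\gamma L/((2t+1)|f_k|)$ if $f$ is $L$-Lipschitz and $f_k\ne0$.*

*Proof.* Let $Q=Q_{s+t}$ and $B=Q^\top f(A)Q$, and write the output as $Q[\![X]\!]_kQ^\top$. Denote its error by $a_1$, and the error of $Q[\![B]\!]_kQ^\top$ by $a_0$. Use (8) with the polynomials $\psi_i$ that attain the minima in $c_t$. Lemma 3.5 with $W=0$ and $B_\pm=\pm B$, together with (9), gives
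$$a_0^2=\|f(A)\|_F^2-\|[\![B]\!]_k\|_F^2\le\mathsf{OPT}^2+c_t\,\mathcal E_\Omega(s;f).$$

By (2), $\|X-B\|_2\le2\Delta_r(f)$. As in [1], we use that only a low-rank part of this perturbation matters. Expanding $\|X-[\![X]\!]_k\|_F^2\le\|X-[\![B]\!]_k\|_F^2$ gives
$$a_1^2-a_0^2=\|B-[\![X]\!]_k\|_F^2-\|B-[\![B]\!]_k\|_F^2\le2\big\langle X-B,\ [\![X]\!]_k-[\![B]\!]_k\big\rangle.$$
The matrix $[\![X]\!]_k-[\![B]\!]_k$ has rank at most $\rho=\min\{2k,\ell(s+t)\}$ and Frobenius norm at most $a_0+a_1$. Hence $a_1-a_0\le2\sqrt\rho\,\|X-B\|_2$, which proves the bound.

The three estimates follow from $|f_m|\le|f_i|$ and (10), by taking $\psi(x)$ to be $1$, $\phi_t\big(\frac{\lambda_i-x}{\lambda_i-\lambda_n}\big)$, and $\phi_t\big((x-\lambda_i)^2/\gamma^2\big)$, respectively. If a denominator vanishes, then so do all the weights $1-f_m/f_i$. ∎

The case $t=0$ improves (1) under the same hypotheses. The constants $2$ and $4$ are optimal. To see this, take $k=\ell=s=1$, $f(x)=x$, $A=\operatorname{diag}(1,\lambda)$ with $\lambda\in\{0,-1\}$, and $\Omega=(1,\delta)^\top$. Then $\Delta_r(f)=0$, $\mathcal E_\Omega=\delta^2$, and the squared error is $\mathsf{OPT}^2+2(1-\lambda)\delta^2+O(\delta^4)$.

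### 3.6 Example bounds for concave functions and the exponential

To obtain relative error bounds, it remains to compare $\mathcal E(s;f)$ with $\mathsf{OPT}^2$. Here $\Omega$ is standard Gaussian, and the proofs are in Appendix A.

**Corollary 3.9.** *Let $f$ be nonnegative and nondecreasing, and suppose $f(x)/(x-\lambda_n)^\alpha$ is nonincreasing on $(\lambda_n,\lambda_1]$ for some $\alpha\ge1$. If $\ell\ge k+2$ and $q\ge\lceil\alpha\rceil+1$, then*
$$\mathbb E\|f(A)-\mathsf{DIR}_k(q;f)\|_F^2\le\Big(1+\frac{k}{\ell-k-1}\cdot\frac{2\alpha}{(2q-2\lceil\alpha\rceil-1)^2}\Big)\mathsf{OPT}^2.$$
*One may take $\alpha=1$ if $f$ is concave, and $\alpha=\max\{1,\gamma\}$ if $f=\exp$.*

This bound involves neither the dimension nor any eigenvalue gap. For the exponential it can be refined. Let $\Gamma=\min\{1,\,2(\lambda_k-\lambda_{k+1})/(\lambda_{k+1}-\lambda_n)\}$. If $\Gamma$ is zero or undefined, the term containing it below is omitted from the minimum.

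**Corollary 3.10.** *Let $f=\exp$, $\gamma\ge1$, $\ell=2k+1$, and $\varepsilon\in(0,1/2]$. Then $\mathbb E\|\exp(A)-\mathsf{DIR}_k(q;\exp)\|_F\le(1+\varepsilon)\,\mathsf{OPT}$ after*
$$q=O\left(\min\Big\{\gamma,\sqrt{\gamma(\lambda_1-\lambda_{k+1}+\log n)}\Big\}+\min\Big\{\sqrt{\frac\gamma\varepsilon},\frac{\log(1/\varepsilon)}{\sqrt\Gamma}\Big\}\right)\ \text{steps}.$$

By comparison, the step count in [13, Corollary 3.7] is of order at least $\gamma+(\lambda_k-\lambda_n+\log(1/\varepsilon))/\sqrt\Gamma$. It diverges as the gap closes, and the guarantee there has an additional error proportional to $\|\exp(A)\|_2$.

## 4 A corrected approximation for non-monotone functions

Monotonicity cannot be dropped from Theorem 3.6. Take $k=\ell=1$, $f(x)=1-x^2$, $A=\operatorname{diag}(\tfrac12,1,-1)$, and $\Omega=(1,3\delta,\delta)^\top$. Then $\mathcal K_2=\operatorname{span}\{\Omega,(0,1,-1)^\top\}$, and its Ritz values tend to $\frac12$ and $0$ as $\delta\to0$. The truncation selects the spurious value near $0$, so the error of $\mathsf{DIR}_1(2;f)=\mathsf{ALG}_1(2,0;f)$ tends to $5/4$. Yet $\mathsf{OPT}=\Delta_1(f)=0$ and $\mathcal E_\Omega(1;f)\to0$. The same example shows that Theorem 3.8 needs an additive term.

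We remove that term by penalizing directions with a large residual. Suppose that

$$f(x)=P(x)+\int e^{\mathrm i\xi x}\,d\nu(\xi)\qquad(x\in\mathcal I),\tag{14}$$

where $P\in\mathbb P_{2r+1}$ is real and $\nu$ is a finite complex measure with
$$\eta:=\int\Big(2(\gamma\xi)^2+\frac{(\gamma\xi)^4}{12}\Big)\,d|\nu|(\xi)<\infty.$$
Every $f\in C^5(\mathcal I)$ has such a representation for every $P$: extend $f-P$ to a compactly supported $C^5$ function and take its Fourier transform. Thus $\eta$ measures $f-P$ in a smoothness norm.

**Algorithm 1** (corrected Krylov-aware approximation).

1. Run $s+r$ block-Lanczos steps. Put $Q=Q_s$, $T=T_s$, $R=AQ-QT$, and $d=\dim\mathcal K_s$.
2. Form $X=P(T_{s+r})_{1:d,1:d}+(f-P)(T)$.
3. In an orthonormal eigenbasis of $T$, with eigenvalues $\theta_a$, form
$$W_{ab}=(R^\top R)_{ab}\int\frac{1-\cos(\xi(\theta_a-\theta_b))}{(\theta_a-\theta_b)^2}\,d|\nu|(\xi),$$
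where the integrand is $\xi^2/2$ if $\theta_a=\theta_b$.
4. Pool the positive eigenvalues of $X-W$ and $-X-W$, and keep the $k$ largest (or all, if there are fewer). Let $X_+$ and $X_-$ be the retained parts of the two spectral decompositions.
5. Return $\mathsf{COR}_k(s,r;f)=Q(X_+-X_-)Q^\top$, which has rank at most $k$.

The next lemma shows that $W$ bounds the quadrature error and is small on approximate eigenvectors. Its proof starts from the standard residual formula for the exponential; see, e.g., [3].

**Lemma 4.1.** *With $B=Q^\top f(A)Q$ we have $-W\preceq B-X\preceq W$. For every real vector $x$ and every $\lambda\in\mathbb R$,*
$$4\gamma^2\,x^\top Wx\le\eta\,\|(A-\lambda I)Qx\|^2.$$

*Proof.* Put $\rho(\tau)=\|Re^{\mathrm i\tau T}x\|$. Expanding in the eigenbasis of $T$ shows that

$$x^\top Wx=\int\!\int_0^{|\xi|}(|\xi|-\tau)\rho(\tau)^2\,d\tau\,d|\nu|(\xi).\tag{15}$$

For $\xi\ge0$, differentiating $e^{\mathrm i(\xi-\tau)A}Qe^{\mathrm i\tau T}$ in $\tau$ gives
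$$e^{\mathrm i\xi A}Q-Qe^{\mathrm i\xi T}=\mathrm i\int_0^\xi e^{\mathrm i(\xi-\tau)A}Re^{\mathrm i\tau T}\,d\tau.$$
Multiply by $Q^\top$, apply the transposed identity to $Q^\top e^{\mathrm i(\xi-\tau)A}$, and use $Q^\top R=0$. The result is
$$Q^\top e^{\mathrm i\xi A}Q-e^{\mathrm i\xi T}=-\iint_{\sigma,\tau\ge0,\ \sigma+\tau\le\xi}e^{\mathrm i\sigma T}R^\top e^{\mathrm i(\xi-\sigma-\tau)A}Re^{\mathrm i\tau T}\,d\sigma\,d\tau.$$
The quadratic form of the integrand at $x$ has modulus at most $\frac12(\rho(\sigma)^2+\rho(\tau)^2)$. Hence
$$\big|x^\top(Q^\top e^{\mathrm i\xi A}Q-e^{\mathrm i\xi T})x\big|\le\int_0^{|\xi|}(|\xi|-\tau)\rho(\tau)^2\,d\tau,$$
and conjugation extends this to $\xi<0$. By (2) and (14), $B-X=\int(Q^\top e^{\mathrm i\xi A}Q-e^{\mathrm i\xi T})\,d\nu$. With (15), this proves the first claim.

For the second, $R=(I-QQ^\top)(A-cI)Q$ for every $c$, so $\|R\|_2\le\gamma/2$. Also $\|(A-\lambda I)Qx\|^2=\|Rx\|^2+\|(T-\lambda I)x\|^2$. Comparing $e^{\mathrm i\tau T}x$ with $e^{\mathrm i\tau\lambda}x$ and using Cauchy–Schwarz,
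$$\rho(\tau)^2\le\Big(\|Rx\|+\frac{\gamma\tau}2\|(T-\lambda I)x\|\Big)^2\le\Big(1+\frac{\gamma^2\tau^2}4\Big)\|(A-\lambda I)Qx\|^2.$$
Insert this in (15), and use $\int_0^{|\xi|}(|\xi|-\tau)(1+\gamma^2\tau^2/4)\,d\tau=\xi^2/2+\gamma^2\xi^4/48$. ∎

**Theorem 4.2.** *Assume (14) and $f_k\ne0$. Algorithm 1 uses at most $(s+r)\ell$ matvecs, and with $c_0\le4$ as in Theorem 3.8,*
$$\|f(A)-\mathsf{COR}_k(s,r;f)\|_F^2\le\mathsf{OPT}^2+\Big(c_0+\frac{\eta}{|f_k|}\Big)\mathcal E_\Omega(s;f).$$

*Proof.* Put $B_\pm=\pm X-W$. By Lemma 4.1, $\pm B-2W\preceq B_\pm\preceq\pm B$. Since $X_\pm\succeq0$, we have $\langle\pm B,X_\pm\rangle\ge\langle B_\pm,X_\pm\rangle=\|X_\pm\|_F^2$ and $\langle X_+,X_-\rangle\ge0$. The squared error therefore satisfies
$$\|f(A)\|_F^2-2\langle B,X_+-X_-\rangle+\|X_+-X_-\|_F^2\le\|f(A)\|_F^2-\|X_+\|_F^2-\|X_-\|_F^2.$$
Apply Lemma 3.5 with $2W$ in place of $W$, using the vectors (8) with $\psi_i=1$. Since $\|(A-\lambda_iI)z_i\|^2\le\gamma^2\sum_mF_{mi}^2$, Lemma 4.1 gives $4x_i^\top Wx_i\le\eta\sum_mF_{mi}^2$. (If $\gamma=0$, then $W=0$.) The squared error is thus at most
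$$\mathsf{OPT}^2+\sum_{i\le k}\sum_{m>k}\big(c_0f_i^2+\eta|f_i|\big)F_{mi}^2.$$
Now use $|f_i|\le f_i^2/|f_k|$ and (9). ∎

In particular, even with $r=0$ and $P=0$, the corrected approximation approaches the optimal error whenever $\mathcal E_\Omega\to0$. Since $\eta$ involves derivatives of $f-P$, Theorem 4.2 need not be smaller than Theorem 3.8 on every input.

## 5 Conclusion

For nonnegative monotone functions, the direct approximation obeys a stronger bound than the one known for the Krylov-aware approximation at equal cost. Under (12) it needs no polynomial approximation of $f$, and it converges at a gap-independent rate. For smooth non-monotone functions, a residual correction also removes the additive term.

Our sharpness statements concern the deterministic bounds. We do not claim that the step counts for Gaussian starting blocks are optimal, and the practical performance of Algorithm 1 remains to be tested.

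## Appendix A. Proofs of Corollaries 3.9 and 3.10

*Proof of Corollary 3.9.* Shift so that $\lambda_n=0$. For $\lambda_i>0$ and $0\le x\le\lambda_i$, Bernoulli's inequality gives
$$f(x)\ge f_i(x/\lambda_i)^\alpha\ge f_i\big(1-\alpha(1-x/\lambda_i)\big),$$
so (12) holds.

As in [17], we remove the dependence on the dimension with a monomial, $p(x)=x^{\lceil\alpha\rceil}$. The ratio $f/p$ is nonincreasing. So if $\lambda_k>0$, then $p(\lambda_m)f_i/p(\lambda_i)\le f_m$ for all $i\le k<m$, and

$$\mathcal E(\lceil\alpha\rceil+1;f)\le\mathsf{OPT}^2.\tag{16}$$

If $\lambda_k=0$, then (16) follows by using $p+\delta$ and letting $\delta\downarrow0$. Now apply Theorem 3.6(i) and (11) with $s=\lceil\alpha\rceil+1$ and $r=q-s$.

Finally, $f(x)/x$ is nonincreasing when $f$ is concave and $f(0)\ge0$, and $e^x/x^\alpha$ is nonincreasing on $(0,\alpha]$. ∎

*Proof of Corollary 3.10.* Let $L=\lambda_1-\lambda_{k+1}+\log(2\sqrt n)$. We first show that $\mathcal E(s;\exp)\le9\,\mathsf{OPT}^2$ for some $s=O(\min\{\gamma,\sqrt{\gamma L}\})$. If $L\ge\gamma$, this follows from (16).

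Otherwise we use [16, Theorem 4.1]: on $[0,b]$, the function $e^{-x}$ can be approximated within $\delta$ by a polynomial of degree $O\big(\sqrt{\max\{b,\log(1/\delta)\}\log(1/\delta)}\big)$. With $b=\gamma$ and $\delta=e^{-L}$, this gives $p$ of degree $O(\sqrt{\gamma L})$ such that $|p(x)-e^x|\le e^{\lambda_{k+1}}/(2\sqrt n)$ on $\mathcal I$. Then $\|p(\Lambda_{n\setminus k})\|_F\le\frac32\mathsf{OPT}$ and $p(\lambda_i)\ge\frac12e^{\lambda_i}$ for $i\le k$, which proves the claim.

Theorem 3.6(i) with $\alpha=\gamma$, and (11), now bound the mean squared error by $\big(1+18\gamma/(2r+1)^2\big)\mathsf{OPT}^2$. So $r=O(\sqrt{\gamma/\varepsilon})$ suffices.

If $\Gamma>0$, we may instead take $r=\lceil\sqrt\gamma\rceil$ and multiply $p$ by the degree-$t$ Chebyshev polynomial of the interval $[\lambda_n,\lambda_{k+1}]$. This factor has modulus at most $1$ on that interval, and is at least $\frac12(1+\sqrt{2\Gamma})^t$ at $\lambda_1,\dots,\lambda_k$. Hence $\mathcal E(s+t;\exp)\le36(1+\sqrt{2\Gamma})^{-2t}\,\mathsf{OPT}^2$, and $t=O(\log(1/\varepsilon)/\sqrt\Gamma)$ suffices. The $r$ extra steps are absorbed in the first term of $q$. Jensen's inequality completes the proof. ∎

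## Appendix B. Proof of Proposition 3.7

Let $N=2r+1$, $\kappa=N^2$, and $x_m=\sin^2\frac{(2m+1)\pi}{2N}$ for $m=0,\dots,r$. Then $\phi_r(x_m)=(-1)^m/(N\sqrt{x_m})$. Put $w_m=2$ for $m<r$ and $w_r=1$.

The $x_m$ are the zeros of the polynomial $V\in\mathbb P_{r+1}$ given by $V(\sin^2\omega)=\cos(N\omega)\cos\omega$. Differentiation gives $-x_mV'(x_m)=1/(w_m\phi_r(x_m))$. Since $V(0)=1$, Lagrange interpolation yields
$$p(0)=\sum_mw_m\phi_r(x_m)p(x_m)\qquad(p\in\mathbb P_r).$$
Taking $p=\phi_r$ shows that the numbers $v_m=w_m\phi_r(x_m)^2=w_m/(\kappa x_m)$ sum to $1$. By Cauchy–Schwarz,

$$p(0)^2\le\sum_mw_mp(x_m)^2,\tag{17}$$

with equality only for multiples of $\phi_r$.

Now take $k=\ell=s=1$ and
$$A=\operatorname{diag}(1,1-x_0,\dots,1-x_r),\qquad\Omega=(1,\sqrt{\rho v_0},\dots,\sqrt{\rho v_r})^\top,\qquad f(x)=\big(1-\alpha(1-x)\big)_+.$$
Then (12) holds and $\mathcal E_\Omega(1;f)=\rho$. The vectors of $\mathcal K_{r+1}$ are $p(I-A)\Omega$ with $p\in\mathbb P_r$, so the largest Ritz value satisfies

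$$\frac{\rho}{\kappa(1-\theta_1)}=\max_{0\ne p\in\mathbb P_r}\frac{p(0)^2+\rho\sum_mv_mp(x_m)^2}{\sum_mw_mp(x_m)^2}\le1+\rho,\tag{18}$$

where we used (17) and $v_m\le w_m$.

*Case $\alpha\ge2\kappa$.* Take $\rho=2\kappa/\alpha\le1$. By (18), $1-\theta_1\ge1/\alpha$, so the output is zero. The squared error exceeds $\mathsf{OPT}^2$ by $1=\alpha\rho/(2\kappa)$.

*Case $\alpha<2\kappa$.* Let $\rho\to0$. By the equality case of (17), the maximizer in (18), normalized by $p(0)=1$, tends to $\phi_r$. The top Ritz vector $y$ therefore satisfies
$$1-y^\top f(A)y=(1+o(1))\,\frac{\rho S}{\kappa},\qquad S=\sum_mv_m\min\{\alpha,1/x_m\}.$$
Every multiple of $yy^\top$ has squared error at least
$$\mathsf{OPT}^2+1-(y^\top f(A)y)^2=\mathsf{OPT}^2+(2+o(1))\,\rho S/\kappa.$$
If $\alpha=1$, then $S=1$, so the factor $2/\kappa$ is optimal. In general $x_0\le\pi^2/(4\kappa)$, which gives $v_0\ge8/\pi^2$ (for $r=0$ we have $v_0=1$) and $1/x_0\ge2\alpha/\pi^2$. Hence $2S\ge32\alpha/\pi^4>\alpha/4$. ∎
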